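\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\F{\mathcal F}
\def\Fs{\mathcal F_{\mathcal S}}
\def\fs{f_{\mathcal S}}
\def\psis{\psi_{\mathcal S}}
\def\vt{\vartheta}
\def\vp{\varphi}
\def\HH{\mathbb H}
\def\one{\mathbf 1}

\title{Elastic: Extending algorithm-agnostic inference to finite-variance heavy tails and outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for black box learners, and for the goodness-of-fit tests built on them, usually assume bounded or light-tailed responses. We assume only a known bound on the conditional second moment, and consider any problem about the regression function and the covariate distribution. We show that its minimax mean squared error equals that of the same problem with a two-point response, at every sample size. Its minimax testing error is at most twice as large, and the factor two is sharp. The reduction, called Elastic, applies to any procedure and needs no smoothness, entropy or rate condition. A companion reduction carries any test in a Gaussian shift experiment, of any dimension, to $n$ observations with a known second-moment bound, multiplying its error probabilities by at most four. With $2n+2q$ observations, $q$ adversarial outliers cost a further factor $4^q$. As an application, we obtain a finite-sample predictiveness test under heavy tails and outliers, for bounded convex classes and learners whose accuracy is certified only on clean binary data. These results concern statistical limits. Elastic calls the original procedure exponentially many times, and we prove that every general black box reduction must do so.
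\end{abstract}

\section{Introduction}

Many tests of goodness-of-fit (GoF) train two black box predictors and compare them on held-out data (Williamson et al., 2023). The comparison degenerates under the null hypothesis. Chen et al.\ (2023) restore a normal limit with Zipper, which evaluates the two predictors on partly overlapping splits. They close by suggesting that rank-based comparisons could extend the approach to heavy tails and outliers.

This paper takes up the question behind that suggestion: how much of algorithm-agnostic inference survives such data? Under a known bound on the conditional second moment, we find that heavy tails cost nothing in mean squared error and at most a factor of two in testing error. The comparison is with a binary response, and it holds whatever the model classes and the learners.

\subsection{Inference about the regression function}

We observe independent copies $Z_i=(X_i,Y_i)$ of $(X,Y)\sim P$, and write $m(x)=E(Y\mid X=x)$. Let $\Fs\subseteq\F$ be two classes of predictors, and let $\fs$ and $f$ maximize $\mathbb C(g,P)=-E\{Y-g(X)\}^2$ over them. GoF testing compares $H_0:\psis=0$ with $H_1:\psis>0$, where
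\[
\psis=\mathbb C(f,P)-\mathbb C(\fs,P)=\|m-\fs\|_2^2-\|m-f\|_2^2
\]
and $\|\cdot\|_2$ is the norm of $L_2(P_X)$. This covers specification testing, model selection and variable importance under squared loss. In each case the target depends on $P$ only through $\vt=(P_X,m)$. Our results apply to every such target, including $m$ itself.

Our assumption on the response is
\begin{equation}\label{moment}
E(Y^2\mid X)\le 1\quad\text{almost surely}.
\end{equation}
Any other known bound reduces to this one by rescaling. Let $\mathcal P(\vt)$ be the set of laws with parameter $\vt$ that satisfy (\ref{moment}). The noise may be skewed, may vary arbitrarily with $X$, and may have no moment beyond the second.

One member of $\mathcal P(\vt)$ is the \emph{binary law}, whose response $B\in\{-1,1\}$ has $\Pr(B=1\mid X)=\{1+m(X)\}/2$. We write $E^\pm_\vt$ for expectation under it. Any guarantee proved for all responses in $[-1,1]$ holds in particular for this law.

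\subsection{The heavy-tail issue}

Heavy tails affect both stages of a predictiveness comparison. In training, least squares can lose its rate of convergence (Han and Wellner, 2019; Kuchibhotla and Patra, 2022). In evaluation, the normal limit of Zipper under squared loss needs a fourth moment. Outliers chosen after seeing the data cause a further problem, because they can make the training and testing folds dependent.

Ranking the losses is not a remedy. Take no covariates, $\F=\mathbb R$ and $\Fs=\{0\}$. Let $Y$ equal $1$ with probability $1/3$ and $-1/2$ otherwise, so that $H_0$ holds. The training mean $\hat f$ lies in $(-1/2,0)$ with probability tending to $1/2$. On that event, $(Y-\hat f)^2$ lies below both possible values of $Y^2$ when $Y=-1/2$, and above both when $Y=1$. The larger model therefore wins about two thirds of all pairwise comparisons, and the one-sided Wilcoxon test has limiting size $1/2$.

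Truncation has a different defect. Clipping $Y$ at level $M$ can move the regression function by order $1/M$ in an unknown direction. The clipped data then need not satisfy the null hypothesis, or the assumptions under which the learner is accurate.

\subsection{Existing solutions}

One line of work designs a robust estimator for each problem. Examples are the mean (Catoni, 2012; Lugosi and Mendelson, 2019) and risk minimization over a given class (Lugosi and Mendelson, 2020; Lecu\'e and Lerasle, 2020). These methods can allow unbounded signals, which (\ref{moment}) excludes. However, they replace the learner, and they do not address general nonlinear functionals or composite hypotheses. The median of independent runs (Minsker, 2015) is generic, but it needs an estimator that already works under heavy tails, and it divides the sample among the runs.

A second line compares experiments. Asymptotic equivalence links regression to white noise (Brown and Low, 1996), and local medians extend it to heavy tails (Cai and Zhou, 2009). It requires smoothness and can fail without it (Brown and Zhang, 1998). Bounded responses reduce to binary ones by randomized rounding; see Gossner and Schlag (2013), and Hodges and Lehmann (1950) for the least favorable role of two-point laws. Rank tests of losses are used for the stronger null of conditional independence (Reyero-Lobo et al., 2026).

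We know of no earlier transfer theorem that covers arbitrary regression problems under a second moment alone. The tools we use are classical. The multilinear extension appears in Owen (1972), and the dependence of its variance on only two moments underlies the invariance principle of Mossel et al.\ (2010). Our Gaussian transfer rests on the Fock space structure shared by Gaussian and Poisson processes (Last and Penrose, 2011). Related comparisons of noise channels are the ``less noisy'' order (Makur and Polyanskiy, 2018) and the low-degree comparisons of Kunisky (2021).

\section{A General Remedy}

\subsection{The Elastic device}

Let $T(x,b)$ be any statistic of covariates $x=(x_1,\ldots,x_n)$ and binary responses $b\in\{-1,1\}^n$, with values in a separable Hilbert space $\HH$. It may contain a whole pipeline of splitting, training and evaluation. Any random seed is held fixed. Elastic stretches $T$ from the vertices of the cube to all real responses:
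\begin{equation}\label{elastic}
\widetilde T(x,y)=\sum_{b\in\{-1,1\}^n}T(x,b)\prod_{i=1}^n\frac{1+b_iy_i}{2},\qquad y\in\mathbb R^n.
\end{equation}
This is the unique extension that is affine in each $y_i$. Inside the cube it averages $T$ over randomized roundings. Outside the cube some weights are negative, and their absolute sum can be exponentially large. Nevertheless, the variance does not increase.

\begin{lemma}\label{lem}
Let $P\in\mathcal P(\vt)$. Conditionally on the covariates, $\widetilde T$ under $P$ has the same mean as $T$ under the binary law. Moreover, for every $h\in\HH$,
\[
E_P\|\widetilde T-h\|^2\le E^\pm_\vt\|T-h\|^2 .
\]
\end{lemma}

A test is a statistic $\vp\in[0,1]$, read as a rejection probability. Its extension may leave $[0,1]$, so we use
\begin{equation}\label{star}
\vp^\star=\frac{\widetilde\vp^{\,2}}{\widetilde\vp^{\,2}+(1-\widetilde\vp)^2}.
\end{equation}
All proofs are in the Supplementary Material.

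\subsection{Equivalence with binary responses}

Let $\Theta_0$ and $\Theta_1$ be any two sets of parameters $\vt$. Let $\delta_n$ be the minimax value of the larger of the two error probabilities, when $P$ ranges over $\mathcal P(\vt)$ for $\vt\in\Theta_0$ and $\vt\in\Theta_1$. Let $\delta_n^\pm$ be the same quantity for binary responses.

\begin{theorem}[Binary responses are least favorable]\label{thm:main}
The following hold for every $n$.

(a) For every estimator $T$ of a target $\chi(\vt)\in\HH$ and every $\vt$,
\[
\sup_{P\in\mathcal P(\vt)}E_P\|\widetilde T-\chi(\vt)\|^2=E^\pm_\vt\|T-\chi(\vt)\|^2 .
\]
Hence, over any parameter set, the minimax mean squared error under (\ref{moment}) equals that for binary responses.

(b) For every test $\vp$, every $\vt$ and every $P\in\mathcal P(\vt)$,
\[
E_P\vp^\star\le 2E^\pm_\vt\vp,\qquad E_P(1-\vp^\star)\le 2E^\pm_\vt(1-\vp).
\]

(c) For all $\Theta_0$ and $\Theta_1$,
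\[
\delta_n^\pm\le\delta_n\le 2\delta_n^\pm(1-\delta_n^\pm).
\]
When $n=1$, the upper bound is attained for each value of $\delta_1^\pm\in[0,1/2)$.
\end{theorem}

\begin{remark}
Parts (a) and (b) hold pointwise in $\vt$, and the constructions do not refer to a parameter set. Oracle inequalities and adaptive rates therefore carry over. Formula (\ref{elastic}) does not involve the norm either, so (a) applies to the $L_2(P_X)$ error of a learner when $P_X$ is unknown. Part (b) is multiplicative, so exponentially small errors remain exponentially small.
\end{remark}

\begin{remark}
Some assumption like (\ref{moment}) is needed. With no known bound, the mean cannot be tested nontrivially (Bahadur and Savage, 1956). With a bound on a moment of order below two, it cannot be estimated at the root-$n$ rate (Devroye et al., 2016). Condition (\ref{moment}) bounds the signal as well as the noise, so the binary law is a pessimistic reference when the noise is much smaller than the signal.
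\end{remark}

\subsection{Transfer from Gaussian experiments}

Many optimal procedures are known only in a Gaussian model. These can also be transferred. Let $1\le d\le\infty$, and let $W_1,\ldots,W_n$ be independent copies of a vector $W$ with $d$ coordinates and mean $\theta$. Assume
\begin{equation}\label{vector}
E(u^\top W)^2\le|u|^2\quad\text{for all finitely supported }u,
\end{equation}
where $|\cdot|$ is the Euclidean norm. This implies $|\theta|\le1$. The Gaussian experiment of precision $\lambda$ observes $G=\theta+\lambda^{-1/2}\xi$, where $\xi$ has independent standard normal coordinates. Let $\pi=\Pr\{\mathrm{Poisson}(\lambda)\le n\}$.

\begin{theorem}[Gaussian transfer]\label{thm:gauss}
For every bounded statistic $T(G)\in\HH$ there is a randomized statistic $\bar T(W_1,\ldots,W_n)$ such that, under every law satisfying (\ref{vector}) and for every $h\in\HH$,
\[
E\|\bar T-h\|^2\le\pi^{-1}E_\theta\|T(G)-h\|^2 .
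\]
For every test $\vp(G)$ there is a test based on $W_1,\ldots,W_n$ whose rejection and acceptance probabilities, under every such law, are at most $2/\pi$ times those of $\vp$ at $\theta$. When $\lambda=n$, we have $\pi^{-1}\le2$ and $2/\pi\le4$.
\end{theorem}

For finite $d$ the construction is explicit. Put $F_T(t)=E_tT(G)$, and draw $N_\lambda$ from the Poisson($\lambda$) law conditioned to be at most $n$. Then
\begin{equation}\label{bar}
\bar T=\Big[\prod_{i=1}^{N_\lambda}\big(1+\lambda^{-1}W_i^\top\nabla\big)F_T\Big](0).
\end{equation}
The choice $\lambda=n-n^{2/3}$ gives $\pi\to1$.

\begin{remark}
There is a converse. If $|\theta|^2\le1/2$, then $N(\theta,I/2)$ satisfies (\ref{vector}), and its sample mean is sufficient. So for any hypotheses about $\theta$ inside this ball, the minimax error under (\ref{vector}) lies between the Gaussian error at precision $2n$ and four times the Gaussian error at precision $n$. No relation between $d$ and $n$ is required.
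\end{remark}

\begin{remark}
Suppose that $P_X$ is known and $(e_j)_{j\ge1}$ is an orthonormal basis of $L_2(P_X)$. Under (\ref{moment}), the vector $W=(Ye_j(X))_j$ satisfies (\ref{vector}), and $G$ is the white noise model with signal $m$. Thus white noise procedures transfer to heavy-tailed regression with no smoothness requirement. For example, $\int_0^1|m|$ can be estimated in white noise with root mean squared error of order $(n\log n)^{-s/(2s+1)}$ over a H\"older ball of any smoothness $s>0$ (Han et al., 2020). Clipping that estimator to $[0,1]$ and applying Theorem \ref{thm:gauss} gives the same rate under a uniform design and (\ref{moment}).
\end{remark}

\subsection{Outliers}

We now let an adversary inspect a sample of size $N$ and replace at most $q$ observations, covariates included. Given a test $\vp$ for $n$ observations, let $\vp_I$ be its value on the subsample indexed by $I$, where $|I|=n$. Define
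\begin{equation}\label{dagger}
A_1=\min_{|D|=q}\sum_{I\cap D=\emptyset}\vp_I,\qquad
A_0=\min_{|D|=q}\sum_{I\cap D=\emptyset}(1-\vp_I),\qquad
\vp^\dagger=\frac{A_1}{A_0+A_1}.
\end{equation}
Each decision receives only the votes that survive the worst deletion of $q$ points.

\begin{theorem}[Adversarial outliers]\label{thm:out}
Let $N=2n+2q$. For every test $\vp$, every law $P$ of the independent clean observations, and every adversary,
\[
E\vp^\dagger\le4^qE_P\vp,\qquad E(1-\vp^\dagger)\le4^qE_P(1-\vp).
\]
\end{theorem}

Combined with Theorem \ref{thm:main}, this transfers any binary test to contaminated data whose clean law satisfies (\ref{moment}), at a total factor $\Lambda=2\cdot4^q$. Combined with Theorem \ref{thm:gauss} at $\lambda=n$, it does the same for any Gaussian test under (\ref{vector}), with $\Lambda=4^{q+1}$. Estimators transfer too.

\begin{theorem}[Estimation with high confidence]\label{thm:est}
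Consider either transfer just described, with its factor $\Lambda$. Fix a Hilbert norm, $r>0$ and $0<\delta\le e^{-1}$. For every estimator $T$ in the binary or Gaussian experiment, there is an estimator $T^\dagger$ on $2n+2q$ observations with the following property. At every parameter where $T$ is within $r$ of its target $\chi$ with probability at least $1-\delta$,
\[
\Pr(\|T^\dagger-\chi\|>6r)\le44\Lambda\sqrt\delta .
\]
This holds under every law with that parameter satisfying (\ref{moment}), respectively (\ref{vector}), and with any $q$ adversarial outliers.
\end{theorem}

\begin{remark}
Suppose the original error bound is $r_n+C\{\log(1/\delta)/n\}^{1/2}$ for all $\delta$. Taking $\delta=\{\alpha/(44\Lambda)\}^2$ gives error $6r_n+C'[\{q+\log(2/\alpha)\}/n]^{1/2}$ with probability $1-\alpha$. The term $r_n$ is not multiplied by any function of $q$ or $\alpha$. The parallel between $q$ and $\log(1/\alpha)$ is familiar from mean estimation (Hopkins et al., 2020). The proof of Theorem \ref{thm:out} intersects two large subsamples, as in the resilience argument of Steinhardt et al.\ (2018). The proof of Theorem \ref{thm:est} uses the random slabs of Datar et al.\ (2004).
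\end{remark}

For random contamination of the response, the comparison runs in both directions. Assume $|m|\le1/2$ on $\Theta_0\cup\Theta_1$. Let $\delta_n(v,\epsilon)$ be the minimax error when each conditional law of $Y$ is within total variation $\epsilon$ of a law with mean $m(x)$ and second moment at most $v$. Let $\delta_n^\pm(\gamma)$ be the binary minimax error when the conditional mean may be any $g$ with $|g|\le1$ and $\sup_x|g(x)-m(x)|\le\gamma$.

\begin{proposition}\label{prop:huber}
Under these assumptions, for $0<\epsilon\le1$,
\[
\delta_n(1/2,\epsilon)\le2\delta_n^\pm(2\sqrt\epsilon)
\qquad\text{and}\qquad
\delta_n^\pm(\sqrt\epsilon/2)\le\delta_n(2,\epsilon).
\]
\end{proposition}

Up to constants, including a constant change in the moment bound, contamination at rate $\epsilon$ is therefore the same as misspecification of size $\sqrt\epsilon$ in the binary problem.

\subsection{The cost in refits}

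Formula (\ref{elastic}) calls $T$ up to $2^n$ times. Structure can remove this cost. Suppose that the predictors are fixed and $\vp$ thresholds a sum $\sum_iu_i(b_i)$ of integers bounded by $U$. Then $\widetilde\vp$ is a tail mass of a convolution of signed two-point measures, and takes $O(n^2U)$ arithmetic operations.

For a general black box the cost cannot be avoided. A \emph{wrapper} receives $N$ observations and may evaluate a test $\vp$ on $R$ binary data sets of size $n$. It may choose these adaptively and at random. It has no other information about $\vp$ or the hypotheses.

\begin{theorem}[Exponentially many calls are necessary]\label{thm:calls}
Let $0<v\le1$ and $\epsilon_n=\exp(-nv^2/2304)$, and suppose $(2R+7)\epsilon_n\le1/4$. For every $N$ there is a finite covariate space, with uniform design, on which the following holds. For every wrapper, there are two regression functions and a test $\vp$ that distinguishes them from $n$ binary observations with both errors at most $\epsilon_n$. Yet the wrapper errs with probability at least $1/4$ under some law that has one of these regression functions and satisfies $E(Y^2\mid X)\le v$.
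\end{theorem}

The case $R=1$ covers every way of preprocessing the data and then running the test once, including ranking, truncation, rounding and subsampling. For large $n$, none of them can deliver Theorem \ref{thm:main}, even with a much larger sample.

\section{Consequences for goodness-of-fit testing}

We first return to Zipper. Fix $K$ folds and an overlap $\tau\in[0,1]$, put $n_\tau=n/(2-\tau)$, and ignore rounding. Fold $k$ is the union of index sets $I_k$ and $I_k'$, each of size $n_\tau/K$, which share a fraction $\tau$ of their elements. With $\hat f_k$ and $\hat f_{k,\mathcal S}$ trained outside the fold, the Zipper statistic is
\[
\psi_n=\frac1{n_\tau}\sum_{k=1}^K\Big[\sum_{i\in I_k'}\{Y_i-\hat f_{k,\mathcal S}(X_i)\}^2-\sum_{i\in I_k}\{Y_i-\hat f_k(X_i)\}^2\Big].
\]
Let $\widetilde\psi_n$ be the extension (\ref{elastic}) of its restriction to binary data. Let $\zeta(Z)$ be $2Yf(X)-f(X)^2$ minus its mean, and define $\zeta_{\mathcal S}$ in the same way from $\fs$.

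\begin{corollary}[Asymptotic linearity]\label{cor:lin}
Suppose that the classes are bounded and that the learners converge faster than $n^{-1/4}$ on binary data, in the sense of Conditions (C1)--(C2) in the Appendix. Then, under every $P\in\mathcal P(\vt)$,
\[
\widetilde\psi_n-\psis=\frac1{n_\tau}\sum_{k=1}^K\Big\{\sum_{i\in I_k}\zeta(Z_i)-\sum_{i\in I_k'}\zeta_{\mathcal S}(Z_i)\Big\}+o_P(n^{-1/2}).
\]
Hence $n_\tau^{1/2}(\widetilde\psi_n-\psis)$ converges to a centered normal law with variance $(1-\tau)E_P(\zeta^2+\zeta_{\mathcal S}^2)+\tau E_P(\zeta-\zeta_{\mathcal S})^2$, which may be zero.
\end{corollary}

Nothing is assumed about how the learners behave on heavy-tailed data. The limiting variance is that of the actual noise, so the pessimism of the binary law affects only the remainder.

The next result holds in finite samples and allows outliers anywhere in the sample, including the part used for training.

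\begin{corollary}[A robust predictiveness test]\label{cor:test}
Let $\alpha\in(0,1)$ and $t=\log(4^{q+1}/\alpha)$. Suppose that $\F$ is bounded and is convex or contains $m$. Suppose also that, on $n$ clean binary observations, both learners have excess risk at most a known $r$ with probability $1-e^{-t}$. These are Conditions (C1), (C3) and (C4). Then there is a test on $4n+2q$ observations that has level $\alpha$ under $H_0$, and has power at least $1-\alpha$ whenever
\[
\psis>8r+140t/n .
\]
Both statements hold under (\ref{moment}) with any $q$ adversarial outliers.
\end{corollary}

The dependence on $q$ and $\alpha$ cannot be improved in general.

\begin{proposition}\label{prop:lower}
Take no covariates, $\F=[-1,1]$ and $\Fs=\{0\}$. Let $\alpha<1/4$ and $0<\psi\le1/2$. Suppose that a test on $N$ observations distinguishes $\psis=0$ from $\psis=\psi$ with both errors at most $\alpha$, under (\ref{moment}) and $q$ adversarial outliers. Then $\psi\ge\{q+\log(1/\alpha)\}/(4N)$.
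\end{proposition}

In this example, Hoeffding's inequality shows that the sample mean satisfies (C4) with $r=2(t+\log2)/n$. The two bounds therefore match up to a constant when $q\le n$.

\section{Concluding remarks}

Under a known bound on the conditional second moment, binary responses determine what can be estimated in mean square and, up to a factor of two, what can be tested. To show that a regression problem is solvable under heavy tails, it is enough to solve it for a response with two values.

Several questions remain open. Our estimation results use Hilbert norms, and we do not know whether they extend to the supremum norm. For adversarial outliers we prove a general upper bound and its tightness in one example, but not a characterization for each problem. Finally, we report no experiments. Theorem \ref{thm:calls} shows that a practical version must use some structure of the procedure, and it would be useful to know which learners have enough.

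\appendix
\section*{Appendix}

Write $\mathcal E(g)=\mathbb C(f,P)-\mathbb C(g,P)$ and $\mathcal E_{\mathcal S}(g)=\mathbb C(\fs,P)-\mathbb C(g,P)$. Both depend on $P$ only through $\vt$. The following conditions are used only in Section 3, at the parameter $\vt$ under consideration.

\begin{itemize}
\item[(C1)] Functions in $\F$ take values in $[-1,1]$. The maximizers $f$ and $\fs$ exist. The learners return $\hat f\in\F$ and $\hat f_{\mathcal S}\in\Fs$.
\item[(C2)] With $n$ binary training observations, $E^\pm_\vt\|\hat f-f\|_2^2\to0$ and $nE^\pm_\vt\{\mathcal E(\hat f)^2\}\to0$. The same holds for $(\hat f_{\mathcal S},\fs,\mathcal E_{\mathcal S})$.
\item[(C3)] The class $\F$ is convex or contains $m$.
\item[(C4)] With $n$ binary training observations, $\max\{\mathcal E(\hat f),\mathcal E_{\mathcal S}(\hat f_{\mathcal S})\}\le r$ with probability at least $1-e^{-t}$.
\end{itemize}

\section*{References}
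{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. \emph{Ann. Statist.} 24.

Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. \emph{Ann. Statist.} 26.

Cai, T. T. and Zhou, H. H. (2009). Asymptotic equivalence and adaptive estimation for robust nonparametric regression. \emph{Ann. Statist.} 37.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48.

Chen, G., Jia, Y., Wang, G. and Zou, C. (2023). Zipper: Addressing degeneracy in algorithm-agnostic inference. arXiv:2306.16852.

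Datar, M., Immorlica, N., Indyk, P. and Mirrokni, V. (2004). Locality-sensitive hashing scheme based on $p$-stable distributions. \emph{Symposium on Computational Geometry}.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44.

Gossner, O. and Schlag, K. H. (2013). Finite-sample exact tests for linear regressions with bounded dependent variables. \emph{J. Econometrics} 177.

Han, Q. and Wellner, J. A. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. \emph{Ann. Statist.} 47.

Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. \emph{Probab. Theory Related Fields} 177.

Hodges, J. L. and Lehmann, E. L. (1950). Some problems in minimax point estimation. \emph{Ann. Math. Statist.} 21.

Hopkins, S. B., Li, J. and Zhang, F. (2020). Robust and heavy-tailed mean estimation made simple, via regret minimization. \emph{NeurIPS}.

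Kuchibhotla, A. K. and Patra, R. K. (2022). On least squares estimation under heteroscedastic and heavy-tailed errors. \emph{Ann. Statist.} 50.

Kunisky, D. (2021). Hypothesis testing with low-degree polynomials in the Morris class of exponential families. \emph{COLT}.

Last, G. and Penrose, M. D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. \emph{Probab. Theory Related Fields} 150.

Lecu\'e, G. and Lerasle, M. (2020). Robust machine learning by median-of-means: theory and practice. \emph{Ann. Statist.} 48.

Lugosi, G. and Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.} 47.

Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. \emph{J. Eur. Math. Soc.} 22.

Makur, A. and Polyanskiy, Y. (2018). Comparison of channels: criteria for domination by a symmetric channel. \emph{IEEE Trans. Inform. Theory} 64.

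Minsker, S. (2015). Geometric median and robust estimation in Banach spaces. \emph{Bernoulli} 21.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171.

Owen, G. (1972). Multilinear extensions of games. \emph{Management Sci.} 18.

Reyero-Lobo, A., Thirion, B. and Neuvial, P. (2026). Semi-knockoffs: a model-agnostic conditional independence testing method with finite-sample guarantees. arXiv:2601.23124.

Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. \emph{ITCS}.

Williamson, B. D., Gilbert, P. B., Simon, N. R. and Carone, M. (2023). A general framework for inference on algorithm-agnostic variable importance. \emph{J. Amer. Statist. Assoc.} 118.
\par}

\newpage
\begin{center}\Large\bf Supplementary Material\end{center}

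\section{Proofs}

\subsection{Proof of Lemma \ref{lem}}

The extension is linear and preserves constants, so we may take $h=0$. Condition on the covariates. Let $B_1,\ldots,B_n$ be independent signs with means $m(X_i)$, independent of the responses. Replace $Y_1,\ldots,Y_n$ by $B_1,\ldots,B_n$ in $\widetilde T$, one at a time.

At step $i$ the statistic changes from $a+cY_i$ to $a+cB_i$. Here $a$ and $c$ are polynomials in the other coordinates, affine in each. They are therefore square integrable and independent of $(Y_i,B_i)$. Since $Y_i$ and $B_i$ have the same mean, the mean of the statistic is unchanged, and
\[
E\|a+cB_i\|^2-E\|a+cY_i\|^2=E\|c\|^2\,(1-EY_i^2)\ge0 .
\]
After the last step the statistic is $T(X,B)$. Integrating over the covariates completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}

(a) Lemma \ref{lem} bounds the supremum by the right side. The binary law belongs to $\mathcal P(\vt)$ and attains the bound. Conversely, any estimator for real responses can be applied to binary ones. So the minimax risks are equal.

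(b) The denominator in (\ref{star}) is at least $1/2$. By Lemma \ref{lem} with $h=0$ and $h=1$,
\begin{equation}\label{square}
E_P\vp^\star\le2E^\pm_\vt\vp^2,\qquad E_P(1-\vp^\star)\le2E^\pm_\vt(1-\vp)^2 .
\end{equation}
Now use $\vp^2\le\vp$ and $(1-\vp)^2\le1-\vp$.

(c) The lower bound holds because the binary laws belong to the model. Let $\vp$ have both binary errors at most $\delta\le1/2$, and put $\vp'=(1-\vp)\delta+\vp(1-\delta)$. By convexity, for $\vt\in\Theta_0$,
\[
E^\pm_\vt\vp'^2\le\delta^2+(1-2\delta)E^\pm_\vt\vp\le\delta(1-\delta).
\]
The same bound holds for $E^\pm_\vt(1-\vp')^2$ on $\Theta_1$. Apply (\ref{square}) to $\vp'$ and let $\delta$ decrease to $\delta_n^\pm$. If $\delta_n^\pm=1/2$, use the constant test $1/2$.

For sharpness, take $n=1$, no covariates, and $m=-\mu$ against $m=\mu$, where $0<\mu\le1$. Then $\delta_1^\pm=(1-\mu)/2$. Let $Y$ equal $1/m$ with probability $\mu^2$, and zero otherwise. These two laws satisfy (\ref{moment}) and are at total variation distance $\mu^2$. Hence $\delta_1\ge(1-\mu^2)/2=2\delta_1^\pm(1-\delta_1^\pm)$. \qed

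\subsection{Proof of Theorem \ref{thm:gauss}}

Write $\Gamma_\theta$ for the law of $G$. Until Step 4, let $N_\lambda$ be an unconditioned Poisson($\lambda$) variable, independent of an infinite sample $W_1,W_2,\ldots$. We show that
\begin{equation}\label{fock}
E\|\bar T-h\|^2\le E_\theta\|T-h\|^2 .
\end{equation}

\emph{Step 1: exponential statistics.} Let $d<\infty$. For $u\in\mathbb R^d$, put $T_u(g)=\exp\{u^\top g-|u|^2/(2\lambda)\}$. Then $F_{T_u}(t)=e^{u^\top t}$, so (\ref{bar}) gives $\bar T_u=\prod_{i\le N_\lambda}(1+u^\top W_i/\lambda)$.

For any integrable function $a$, we have $E\prod_{i\le N_\lambda}a(W_i)=\exp[\lambda\{Ea(W)-1\}]$. With $\Sigma=E(WW^\top)$, it follows that
\[
E\bar T_u\bar T_{u'}=e^{(u+u')^\top\theta}\,e^{u^\top\Sigma u'/\lambda},
\qquad\text{whereas}\qquad
E_\theta T_uT_{u'}=e^{(u+u')^\top\theta}\,e^{u^\top u'/\lambda}.
\]
The second kernel minus the first equals
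\[
e^{(u+u')^\top\theta}\;e^{u^\top\Sigma u'/\lambda}\;\big\{e^{u^\top(I-\Sigma)u'/\lambda}-1\big\}.
\]
By (\ref{vector}), both $\Sigma$ and $I-\Sigma$ are positive semidefinite. The first factor is a rank-one positive semidefinite kernel. Expanding the other two in power series and applying the Schur product theorem shows that the product is positive semidefinite. Hence $E\bar T^2\le E_\theta T^2$ for every finite linear combination $T$ of the $T_u$.

\emph{Step 2: general statistics in finite dimension.} For $T\in L_2(\Gamma_0)$,
\[
F_T(t)=\int T(g)\exp(\lambda t^\top g-\lambda|t|^2/2)\,d\Gamma_0(g).
\]
Differentiating under the integral gives $\bar T=\int TH\,d\Gamma_0$, where $H$ is a polynomial determined by $W_1,\ldots,W_{N_\lambda}$. So for fixed data, the map $T\mapsto\bar T$ is linear and continuous on $L_2(\Gamma_0)$. It also preserves constants.

The span of the $T_u$ is dense in $L_2(\Gamma_0+\Gamma_\theta)$. Indeed, a function orthogonal to it defines a finite signed measure whose Laplace transform vanishes. Given a bounded real $T$, take elements $T^{(j)}$ of the span converging to $T$ in this space. Then $\bar T^{(j)}\to\bar T$ pointwise. Fatou's lemma and Step 1 give $E\bar T^2\le E_\theta T^2$. Applying this to each coordinate of $T-h$ and summing proves (\ref{fock}).

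\emph{Step 3: infinite dimension.} Let $T_k$ be the conditional expectation of $T$ under $\Gamma_0$, given the first $k$ coordinates. By the Cameron--Martin formula, $d\Gamma_\theta/d\Gamma_0$ has second moment $e^{\lambda|\theta|^2}\le e^\lambda$ under $\Gamma_0$. The Cauchy--Schwarz inequality and bounded martingale convergence give
\[
E_\theta\|T_k-T\|^2\le e^{\lambda/2}\big(E_0\|T_k-T\|^4\big)^{1/2}\to0 .
\]
Let $k_j$ be the least $k$ for which the right side is at most $4^{-j}$. It does not depend on $\theta$.

Regarding $T_k$ as a function of more coordinates leaves $\bar T_k$ unchanged. Step 2 therefore gives $E\|\bar T_{k_{j+1}}-\bar T_{k_j}\|^2\le4^{1-j}$. So $\bar T_{k_j}$ converges almost surely under every law satisfying (\ref{vector}). Define $\bar T$ as the limit, and as zero where there is none. Fatou's lemma gives (\ref{fock}). If $T$ depends measurably on an auxiliary variable, then so does $\bar T$.

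\emph{Step 4: fixed sample size.} Conditioning on $N_\lambda\le n$ multiplies the expectation of a nonnegative variable by at most $\pi^{-1}$. This proves the first claim. For a test, use $\bar\vp$ in place of $\widetilde\vp$ in (\ref{star}), average over $N_\lambda$, and argue as for (\ref{square}). Finally, $n$ is a median of the Poisson($n$) law, so $\pi\ge1/2$ when $\lambda=n$. \qed

\subsection{Proof of Theorem \ref{thm:out}}

Let $D_1$ and $D_0$ attain the minima in (\ref{dagger}). Each set $I$ that avoids both contributes $\vp_I+(1-\vp_I)=1$ to $A_0+A_1$. Thus $A_0+A_1\ge\binom{N-2q}{n}$.

Let $Z_I$ denote a subsample of the clean data. Choosing $D$ to contain all the replaced indices shows that $A_1\le\sum_I\vp(Z_I)$, where the sum runs over all $\binom Nn$ subsets. This bound does not depend on the adversary. Therefore
\[
E\vp^\dagger\le\frac{\binom Nn}{\binom{N-2q}{n}}\,E_P\vp
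=\prod_{j=0}^{2q-1}\frac{N-j}{N-n-j}\,E_P\vp\le4^qE_P\vp ,
\]
because each factor is at most two when $N=2n+2q$. The same argument applies to $1-\vp^\dagger=A_0/(A_0+A_1)$. \qed

\subsection{Proof of Theorem \ref{thm:est}}

Put $L=\log(1/\delta)\ge1$ and $w=r\sqrt{8L}$. Let $(e_j)$ be an orthonormal basis of $\HH$, and let $\xi_j$ be independent standard normal variables. Set $\xi(h)=\sum_j\xi_j\langle h,e_j\rangle$, with value zero if the series diverges. With $U$ independent and uniform on $[0,4)$, define
\[
\omega(h)=\xi(h)/w+U\pmod 4 .
\]
Consider the events $V_0(h)=\{\omega(h)\in[0,1]\}$ and $V_1(h)=\{\omega(h)\in[2,3]\}$.

For each $\omega$, the indicator $\vp_\omega=\one\{\omega(T)\in[3/2,7/2)\}$ is a test in the binary or Gaussian experiment. Let $\hat\vp_\omega$ be its transfer to the contaminated sample. Averaging over $\omega$ only, set
\[
S(h)=E_\omega\big[\hat\vp_\omega\one_{V_0(h)}+(1-\hat\vp_\omega)\one_{V_1(h)}\big].
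\]
The function $S$ is continuous, because $|S(h)-S(h')|\le E|\xi(h)-\xi(h')|/w$. Let $T^\dagger$ be the first point of a fixed countable dense set at which $S<\sqrt\delta/22$. If there is none, let $T^\dagger=0$.

\emph{The target has a small score.} By Fubini's theorem and the transfer bounds,
\[
ES(\chi)\le\Lambda\big[\Pr\{\vp_\omega=1,\,V_0(\chi)\}+\Pr\{\vp_\omega=0,\,V_1(\chi)\}\big].
\]
The probabilities refer to $\omega$ and the original experiment. The two events are disjoint, and each forces $|\xi(T)-\xi(\chi)|\ge w/2$. Given $T$ with $\|T-\chi\|\le r$, this has probability at most $\exp\{-w^2/(8r^2)\}=\delta$. So $ES(\chi)\le2\Lambda\delta$. By Markov's inequality, $S(\chi)<\sqrt\delta/22$ except with probability at most $44\Lambda\sqrt\delta$.

\emph{Distant points cannot both have small scores.} Let $\|h-h'\|>6r$, and put $\Delta=\omega(h')-\omega(h)$ modulo $4$, with values in $[0,4)$. On $V_0(h)\cap V_1(h')$ and on $V_1(h)\cap V_0(h')$, the integrands of $S(h)$ and $S(h')$ add to one. Since $\omega(h)$ is uniform and independent of $\Delta$,
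\[
S(h)+S(h')\ge\tfrac12E(1-|\Delta-2|)_+ .
\]
The variable $\Delta$ is a centered normal variable of variance greater than $4/L$, reduced modulo $4$. At variance $4/L$, the density on $[0,4)$ is at least $\{L/(8\pi)\}^{1/2}e^{-L/2}$, because each residue has a representative in $[-2,2]$. (Here $\pi$ is the usual constant.) Adding independent noise preserves this lower bound. The function $(1-|x-2|)_+$ has integral one, so $S(h)+S(h')\ge\sqrt\delta/11$.

If $S(\chi)<\sqrt\delta/22$, continuity ensures that $S(T^\dagger)<\sqrt\delta/22$ as well. Hence $\|T^\dagger-\chi\|\le6r$. \qed

\subsection{Proof of Proposition \ref{prop:huber}}

Clip the responses at $\pm M$, where $M=(2\epsilon)^{-1/2}$. When $v=1/2$, the clipped response has conditional second moment at most $1/2+\epsilon M^2=1$. Since $(|y|-M)_+\le y^2/(4M)$, its conditional mean differs from $m$ by at most $1/(8M)+2\epsilon M\le2\sqrt\epsilon$. Theorem \ref{thm:main}(b) gives the first inequality.

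For the second, let $B$ be binary with conditional mean $g$, where $|g-m|\le\sqrt\epsilon/2$. Put $Y=B+\eta(m-g)/\epsilon$, with $\eta$ an independent Bernoulli($\epsilon$) variable. Given $X$, the variable $Y$ has mean $m$ and second moment
\[
1+2g(m-g)+(m-g)^2/\epsilon\le1+m^2/2+1/4\le2 .
\]
Its conditional law is within total variation $\epsilon$ of that of $B$. So each perturbed binary law belongs to the contaminated model with $v=2$. \qed

\subsection{Proof of Theorem \ref{thm:calls}}

Put $p=v/4$ and $\kappa=\epsilon_n^2=\exp(-np^2/72)$. Take a covariate space with at least $\max(n,N)^2/\kappa$ points. A sample of either size then has distinct covariates except with probability at most $\kappa$.

Draw two independent random functions $s_0$ and $s_1$ on this space. Their values are independent, and equal $0$, $1$ and $-1$ with probabilities $1/2$, $1/4$ and $1/4$. Set $m_j=2ps_j$. Give each labeled point the score
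\[
a_s(x,b)=b\,s(x)+(2-p)\one\{s(x)=0\}\in[-1,2].
\]
A binary data set of size $n$ \emph{matches} $s$ if its covariates are distinct and its average score is at least $1+p/4$. Let $\vp=j$ if the data set matches $s_j$ and not $s_{1-j}$. Otherwise let $\vp=1/2$. By Hoeffding's inequality, an average of $n$ independent scores deviates from its mean by $p/4$ in a given direction with probability at most $\kappa$.

\emph{Binary data.} Generate data from $m_j$, condition on distinct covariates, and average over $s_0$ and $s_1$. The scores are independent across observations. Their mean is $1+p/2$ for $s_j$ and $1-p/2$ for $s_{1-j}$. Each error probability of $\vp$ therefore has expectation at most $3\kappa$. By Markov's inequality, the two errors add to at most $\epsilon_n$, except for a set of pairs $(s_0,s_1)$ of probability at most $6\epsilon_n$.

\emph{The wrapper's data.} Let $J$ be uniform on $\{0,1\}$, and let $Y=2\eta s_J(X)$, with $\eta$ an independent Bernoulli($p$) variable. For fixed $s_0$, $s_1$ and $J$, we have $E(Y\mid X)=m_J(X)$ and $E(Y^2\mid X)\le v$.

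Condition on $J$ and on $N$ observations with distinct covariates. The values of $s_J$ remain independent across points. For either label $b$, the mean score at a point $x$ is as follows.
\begin{itemize}
\item If $x$ was observed with $Y\ne0$, the score is at most $1$.
\item If $x$ was observed with $Y=0$, then $s_J(x)$ is symmetric and vanishes with probability $1/(2-p)$. The mean score is $1$.
\item If $x$ was not observed, the mean score is $1-p/2$.
\end{itemize}
For $s_{1-J}$ every mean score is $1-p/2$. So any fixed data set matches one of the two functions with conditional probability at most $2\kappa$.

Run the wrapper with a dummy test that always returns $1/2$. Its $R$ queries then depend only on the observations and its own randomness. This run agrees with the real one unless one of these queries is a match, which has probability at most $(2R+1)\kappa$. The output of the dummy run is independent of $J$, because the marginal law of the observations does not depend on $J$. The real wrapper therefore has average error at least $1/2-(2R+1)\kappa$.

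Discard the pairs for which $\vp$ is inaccurate. Some remaining pair has average error at least $1/2-(2R+1)\kappa-6\epsilon_n\ge1/4$. One of its two error probabilities is at least this large. \qed

\subsection{Proof of Corollary \ref{cor:lin}}

On binary data the squared responses cancel in $\psi_n$. Define $\rho_n$ as $\psi_n-\psis$ minus the stated linear term. It is a fixed linear combination of $2K$ sample averages. A typical one is the average over $I_k$ of
\[
\{\hat f_k(X_i)-f(X_i)\}\{2B_i-\hat f_k(X_i)-f(X_i)\}.
\]
Given the training data, these terms are independent. They have mean $-\mathcal E(\hat f_k)$ and second moment at most $16\|\hat f_k-f\|_2^2$. By (C2), the average has second moment $o(1/n)$. The restricted learner is treated in the same way, so $E^\pm_\vt\rho_n^2=o(1/n)$.

The linear term is affine in each response, and its coefficients depend only on $\vt$ and the covariates. It is therefore its own extension. Hence the remainder of $\widetilde\psi_n$ is $\widetilde\rho_n$, and Lemma \ref{lem} gives $E_P\widetilde\rho_n^{\,2}=o(1/n)$.

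Both $\zeta$ and $\zeta_{\mathcal S}$ have finite variance under (\ref{moment}). The central limit theorem applies to the two non-overlapping groups, each of size $(1-\tau)n_\tau$, and to the overlap, of size $\tau n_\tau$. These three groups are independent, which gives the stated variance. \qed

\subsection{Proof of Corollary \ref{cor:test}}

We first build a test for $2n$ clean binary observations. Train both learners on the first half. Let $D$ be the average over the second half of
\[
(B-\hat f_{\mathcal S})^2-(B-\hat f)^2=(\hat f-\hat f_{\mathcal S})(2B-\hat f-\hat f_{\mathcal S}).
\]
Reject when $D>c$, where $c=2r+35t/n$.

Condition on training data for which the event in (C4) holds. The summands lie in $[-4,4]$, and their mean is within $r$ of $\psis$. By (C3), $\|g-f\|_2^2\le\mathcal E(g)$ for all $g\in\F$. Since $\mathcal E(\hat f)\le r$ and $\mathcal E(\hat f_{\mathcal S})\le\psis+r$, the second moment of a summand is at most
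\[
16\|\hat f-\hat f_{\mathcal S}\|_2^2\le32(\psis+2r).
\]

We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). For $n$ independent centered variables bounded by $b$ and with variance at most $\sigma^2$, the average exceeds $(2\sigma^2t/n)^{1/2}+bt/(3n)$ with probability at most $e^{-t}$. Here this deviation is at most
\[
8\{(\psis+2r)t/n\}^{1/2}+3t/n\le\psis/2+r+35t/n .
\]
Thus each of the bounds $D\le3\psis/2+c$ and $D\ge\psis/2-c$ holds with unconditional probability at least $1-2e^{-t}$. The test therefore errs with probability at most $2e^{-t}$ when $\psis=0$ and when $\psis>4c$.

Apply Theorem \ref{thm:main}(b) and then Theorem \ref{thm:out}. The resulting test uses $4n+2q$ observations, and both errors are at most $2\cdot4^q\cdot2e^{-t}=\alpha$. \qed

\subsection{Proof of Proposition \ref{prop:lower}}

Under the null, let $Y=0$. Under the alternative, let $Y=\psi^{-1/2}$ with probability $\psi$, and $Y=0$ otherwise. The alternative has $EY^2=1$ and $\psis=\psi$. The adversary sets all nonzero responses to zero whenever there are at most $q$ of them.

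The test must accept the all-zero sample with probability at least $1-\alpha$. Hence
\[
\Pr\{\mathrm{Binomial}(N,\psi)\le q\}\le\frac{\alpha}{1-\alpha}\le2\alpha<\frac12 .
\]
Markov's inequality then gives $2N\psi>q+1$. Also $e^{-2N\psi}\le(1-\psi)^N\le2\alpha$, so $2N\psi\ge\log\{1/(2\alpha)\}$. Adding the two bounds gives $4N\psi\ge q+\log(1/\alpha)$. \qed

\end{document}
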